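# Two hidden tanh layers attain the optimal expression rate for functions with bounded mixed derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**
Glau and Wunderlich showed that tanh networks of depth $4+\lceil\log_2d\rceil$ and width $\mathcal O(\varepsilon^{-1/2}|\log\varepsilon|^{3(d-1)/2})$ approximate functions with bounded mixed second derivatives to uniform accuracy $\varepsilon$. We prove that, in every dimension $d\ge2$, two hidden layers of width $\mathcal O(\varepsilon^{-1/4}|\log\varepsilon|^{(4d-7)/8})$ suffice. Among networks of fixed depth with polynomially bounded weights, this width is optimal up to a constant factor, and one hidden layer cannot achieve it. Our weights are of size $\varepsilon^{-1/4}$ up to logarithms, which is optimal for this architecture. The results hold, with the corresponding exponents, for every integer mixed smoothness $r\ge2$.

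**Keywords** Tanh networks · DNN expression rates · Korobov spaces · Sparse grids · Minimal depth · Entropy numbers

## 1 Introduction

In this article, we determine how wide a tanh network of fixed depth must be in order to approximate functions with bounded mixed derivatives. Smooth activation functions are needed in solvers that minimise the residual of a partial differential equation (PDE), such as the deep parametric PDE method. This led Glau and Wunderlich (2023, Theorem 1) to prove an expression rate for tanh networks whose algebraic order does not depend on the dimension.

Their theorem bounds the depth, the width and the weights. We improve all three. For mixed smoothness two and uniform error $\varepsilon$, the orders are as follows.

| Result | Hidden layers | Width | Weights |
|---|---|---|---|
| Glau and Wunderlich (2023) | $4+\lceil\log_2d\rceil$ | $\varepsilon^{-1/2}\lvert\log\varepsilon\rvert^{3(d-1)/2}$ | $\varepsilon^{-3}\lvert\log\varepsilon\rvert^{3(d-1)}$ |
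| Yang and Fan (2026) with Zhang et al. (2024) | sufficiently large constant | $\varepsilon^{-1/4}\lvert\log\varepsilon\rvert^{5(d-1)/4}$ | no bound |
| Theorem 1 | $2$ | $\varepsilon^{-1/4}\lvert\log\varepsilon\rvert^{(4d-7)/8}$ | $\varepsilon^{-1/4}\lvert\log\varepsilon\rvert^{(4d+17)/8}$ |

Theorem 2 gives a matching lower bound for the width, including the logarithm. With polynomially bounded weights, any fixed number of additional layers therefore improves only the constant.

The logarithm is the main difficulty. A network of width $w$ has about $w^2$ weights, and the optimal rate requires them to carry about $\log w$ useful bits each. Such bits are usually decoded by further layers. Here no further layer is available, so each value has to be decoded by the neurons that receive it.

### 1.1 Literature review

Montanelli and Du (2019) derived expression rates for ReLU networks from sparse grids (Bungartz & Griebel, 2004). Blanchard and Bennouna (2022) treated two hidden layers and general activation functions, using at least of the order of $\varepsilon^{-1/2}$ neurons. For deeper ReLU networks, bit extraction doubles the rate in the width, see Yang and Lu (2024) and Li and Zhang (2025).

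The strongest published bound of this kind that we know is due to Yang and Fan (2026). It holds on a larger Besov class and gives the error $\mathcal O(w^{-2r}(\log w)^{(d-1)(2r+1)})$ at sufficiently large fixed depth. By Zhang et al. (2024), it carries over to tanh networks of twice the depth, without control of the weights.

For isotropic smoothness, De Ryck et al. (2021) analysed tanh networks with two hidden layers. Liu et al. (2026) obtained the doubled rate in the uniform norm with six hidden layers and smooth activation functions. The gain of $\log w$ bits per weight is known for deeper ReLU networks (Shen et al., 2022; Nagler, 2026). We know of no earlier result with the optimal logarithm for mixed smoothness and two hidden layers.

Our proof borrows several ideas:

- Lemma 1 uses the transform of Frazier and Jawerth (1990) and a perturbation argument in the spirit of Kyriazis and Petrushev (2002).
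- Difference quotients of the activation function and discretised ridge representations are classical (Mhaskar, 1996; Candès, 1999).
- The division of a grid between two layers appears in Shen et al. (2019).
- We use randomised rounding (Raghavan & Thompson, 1987) and Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010).
- Saving a logarithm by tabulating short patterns goes back to Lupanov (1956). Our version is related to decompositions into blocky matrices (Avraham & Yehudayoff, 2024).

The lower bound rests on an entropy estimate, whose history we discuss in Sect. 4.

### 1.2 Structure of the article

Section 2 fixes the setting. In Sect. 3, we construct the network through a sequence of lemmas, leading to Theorem 1. The lower bounds follow in Sect. 4, and Sect. 5 discusses the scope of the results.

## 2 Networks and function classes

Throughout, $\sigma=\tanh$, and $d\ge2$ and $r\ge2$ are fixed integers. Let $\Theta(L,w)$ be the set of parameters of networks with $d$ inputs, one output and $L$ hidden layers of width $w$:
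$$N(x\mid\theta)=W^{L+1}\sigma\big(\cdots\sigma(W^1x+b^1)\cdots\big)+b^{L+1}.$$
The largest modulus of a weight or bias is $|\theta|_\infty$.

Let $\mathcal F$ be the set of functions on $[0,1]^d$ with $\|D_\beta f\|_{L^\infty}\le1$ for all $|\beta|_\infty\le r$. Let $\mathcal F_0$ consist of those that vanish on the boundary.

For $r=2$, $\mathcal F_0$ is the unit ball considered by Glau and Wunderlich. Indeed, by the Green function representation, $\|D_{(2,\dots,2)}f\|_{L^\infty}$ bounds all lower mixed derivatives. (Their seminorm is printed with an $L^2$ norm, but the coefficient bound they use is the one for $L^\infty$.)

The constants $c,C>0$ and those in $\mathcal O(\cdot)$ may depend on $d$ and $r$. They never depend on $f$ or on the accuracy.

## 3 Function approximation by two hidden layers

We first expand the function in a sparse grid system generated by a derivative of $\sigma$. We then round the coefficients and cut them into short words. Finally, we arrange the words so that a few neurons of the second layer produce about $w$ words at once.

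### 3.1 A sparse grid expansion

For $\mathbf l\in\mathbb N_0^d$ and $\mathbf k\in\mathbb Z^d$, let $|\mathbf l|=\sum_il_i$. We call $R_{\mathbf l,\mathbf k}=\prod_i2^{-l_i}[k_i,k_i+1)$ a *dyadic box of level* $\mathbf l$. A family $(c_{\mathbf l,\mathbf k})$ is *periodic* if it is invariant under integer translations of the boxes. We set
$$\|c\|_\rho^2=\sup_{\Omega\text{ dyadic box}}\ \frac1{|\Omega|}\sum_{R_{\mathbf l,\mathbf k}\subset\Omega}2^{(2\rho-1)|\mathbf l|}c_{\mathbf l,\mathbf k}^2 .$$

**Lemma 1** *There is $h>0$ such that the following holds with $\phi(t)=\sigma^{(d)}(ht)$. For each $f\in\mathcal F$ there is a periodic family with $\|c\|_r\le C$ and*
$$f(2x)=\sum_{\mathbf l}f_{\mathbf l}(x)\quad\text{on }[0,\tfrac12]^d,\qquad f_{\mathbf l}(x)=\sum_{\mathbf k\in\mathbb Z^d}c_{\mathbf l,\mathbf k}\prod_{i=1}^d\phi(2^{l_i}x_i-k_i).$$

*Proof* Let $\rho=r+d-1$. Integrate $f(2\,\cdot)$ a total of $d-1$ times in each variable. Extend the result to a $1$-periodic function $F$, using a Hestenes reflection and a cut-off in each variable. Then $\|D_\beta F\|_\infty\le C$ for $|\beta|_\infty\le\rho$.

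*Step 1.* Let $\chi\in C_c^\infty(-1,1)$ be even and equal to one on $[-\frac12,\frac12]$. Let $\Delta_0$ and $\Delta_s$, $s\ge1$, be the Fourier multipliers with symbols $\chi(\xi)$ and $\chi(2^{-s}\xi)-\chi(2^{1-s}\xi)$. Choose a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For Schwartz functions $g$, the sampling theorem gives
$$g=\sum_{s\ge0}\sum_{a\in\mathbb Z}(\Delta_sg)(2^{-s}a)\,\psi(2^s\cdot-a).\tag{1}$$
The tensor product version of (1) expands $F$ with periodic coefficients $c'$. We claim that $\|c'\|_\rho\le C$.

The multipliers $M_l=2^{\rho l}\Delta_l(1+\partial)^{-\rho}$ have uniformly bounded symbols with boundedly overlapping supports. Their kernels are bounded by $C2^l(1+2^l|t|)^{-3}$. For a dyadic interval $I$, it follows that
$$\sum_{2^{-l}[k,k+1)\subset I}2^{-l}|M_lg(2^{-l}k)|^2\le C\int\frac{|g(t)|^2\,dt}{(1+\operatorname{dist}(t,I)/|I|)^2}.$$
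For the part of $g$ on $3I$, this is Plancherel's theorem together with the sampling theorem. For the remaining part, the kernel bound and the Cauchy–Schwarz inequality bound the contribution of level $l$ by $C(2^l|I|)^{-4}$ times the integral.

This is a bound for an operator between Hilbert spaces, so it tensorises. Applying the tensorised bound to the bounded function $\prod_i(1+\partial_i)^\rho F$ proves the claim.

*Step 2.* The expression
$$p(g)=\sum_{s,a}|(\Delta_sg)(2^{-s}a)|\,(2^s+|a|)^{\rho+1}$$
is a continuous seminorm on the Schwartz space. The Fourier transform $\widehat{\sigma'}(\zeta)=\pi\zeta/\sinh(\pi\zeta/2)$ has no real zeros. Hence no nonzero tempered distribution annihilates all translates of $\sigma'$, and these translates span a dense subspace.

We can therefore choose $h=2^{-s_0}$ and a finite combination $\psi_0$ of the functions $\sigma'(\cdot-ha)$, $a\in\mathbb Z$, with $p(\psi-\psi_0)\le\frac12$. Expand $\psi-\psi_0$ by (1), and substitute the resulting identity for $\psi$ repeatedly into itself. The weight $2^s+|a|$ is submultiplicative under composition of the maps $t\mapsto2^st-a$. With $\varphi(t)=\sigma'(ht)$, a geometric series thus gives
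$$\psi=\sum_{s,a}b_{s,a}\,\varphi(2^s\cdot-a),\qquad\sum_{s,a}|b_{s,a}|(2^s+|a|)^{\rho+1}<\infty.\tag{2}$$

*Step 3.* We insert (2) into the expansion of $F$, one variable at a time. The term $(s,a)$ moves the index $(l_i,k_i)$ to $(l_i+s,2^sk_i+a)$, which preserves periodicity.

Suppose that the new interval lies in a dyadic interval $I$. Then the old one has length at most $\min\{1,2^s|I|\}$ and lies within distance $(2^s+|a|)|I|$ of $I$. All such old intervals are contained in dyadic intervals of length $\min\{1,2^s|I|\}$ whose total length is at most $C(2^s+|a|)|I|$. The move therefore increases $\|\cdot\|_\rho$ by a factor of at most $C2^{\rho s}(2^s+|a|)^{1/2}$.

By (2), $F$ has an expansion generated by $\varphi$ with $\|\cdot\|_\rho\le C$. Differentiating it $d-1$ times in each variable gives the statement, since the differentiated series converge uniformly. □

We call $f_{\mathbf l}$ a *block*. As $|\phi(t)|+|\phi'(t)|\le Ce^{-2h|t|}$, we have
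$$|c_{\mathbf l,\mathbf k}|+\|f_{\mathbf l}\|_\infty\le C2^{-r|\mathbf l|}.\tag{3}$$

### 3.2 Elementary networks

Let $n$ be a large integer, and put
$$K=2^n,\qquad q=C_0n,\qquad\varepsilon_n=K^{-2r}n^{r(d-2)+1/2}.$$
We will approximate $\sum f_{\mathbf l}$ on $[0,1]^d$ with width $\mathcal O(K)$ and error $\mathcal O(\varepsilon_n)$.

An error is *negligible* if, for any prescribed $A$, it becomes $\mathcal O(K^{-A})$ once the integer $C_0$ and the order $A'$ used below are large enough. These two choices affect only the constants in the bounds for width and weights. A negligible error stays negligible after multiplication by a fixed power of $K$. "Bounded" always means bounded independently of $n$.

Choose finitely many nodes $t_\nu\in\mathbb Z^d$ and weights $b_\nu$ with $\sum_\nu b_\nu p(t_\nu)=\partial_1\cdots\partial_dp(0)$ for all polynomials $p$ of degree below $A'$. For bounded $v\in\mathbb R^d$, Taylor's theorem gives, uniformly in $u\in\mathbb R$,
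$$v_1\cdots v_d\,\sigma^{(d)}(u)=K\sum_\nu b_\nu\,\sigma\big(u+K^{-1/d}\,t_\nu\cdot v\big)+\mathcal O(K^{1-A'/d}).\tag{4}$$

A *staircase* is obtained from a step function with jumps at points $k/K\in[-2,3]$ by replacing each unit jump with $\frac12+\frac12\sigma(2q(Kt-k))$. It is an average of translates of the step function, so it stays between the same bounds. At distance at least $1/(2K)$ from the jumps, the two functions differ negligibly.

Finally, let $t_n=\lfloor n/(2d^2)\rfloor$ and
$$\mathcal K=\{\boldsymbol\kappa\in t_n\mathbb N_0^d:\ |\boldsymbol\kappa|=2d^2t_n\}.$$
This set has $\mathcal O(1)$ elements, each with $cK\le2^{|\boldsymbol\kappa|}\le K$.

**Lemma 2** *There is a first hidden layer with $\mathcal O(K)$ neurons and parameters $\mathcal O(Kn)$ such that each of the following functions is, up to a negligible error on $[0,1]^d$, a linear combination of its neurons with coefficients $\mathcal O(Kn^3)$:*

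*(a) $\sum_{k\in\mathbb Z}b_k\phi(2^lx_i-k)$, for $l\le n$ and bounded $b_k$;*

*(b) affine functions with coefficients $\mathcal O(K^2n^2)$;*

*(c) staircases in one variable with jumps $\mathcal O(Kn^2)$ and values $\mathcal O(K^2n^2)$;*

*(d) real $1$-periodic trigonometric polynomials $P$ with $\|P\|_\infty\le K^{1/4}$ and degree below $2^{\kappa_i}$ in $x_i$, for some $\boldsymbol\kappa\in\mathcal K$.*

*Proof* *Part a* Only the indices $-q\le k\le2^l+q$ matter. These are $\mathcal O(K)$ in total over all $l\le n$. We apply (4) with $v=(1,\dots,1)$ to each term.

*Part b* We have $2e^{-\pi|\zeta|/2}\le\widehat{\sigma'}(\zeta)\le Ce^{-|\zeta|}$. For $|\zeta|\le n/20$, this gives $1/\widehat{\sigma'}(\zeta)\le K^{1/8}$, and Poisson summation yields
$$e^{\mathrm i\zeta t}=\frac1{q\,\widehat{\sigma'}(\zeta)}\sum_{j\in\mathbb Z}e^{\mathrm i\zeta j/q}\,\sigma'(t-j/q)+\mathcal O(K^{1/8}e^{-q}).\tag{5}$$
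The terms with $|t-j/q|>q/2$ have a negligible sum.

Integrating the case $\zeta=0$ shows that $(2q)^{-1}\sum_{|j|\le q^2}\sigma(t-j/q)$ differs negligibly from $t$ on $[0,1]$. We include $\lfloor K/q^2\rfloor$ copies of these neurons for each variable, as well as $K$ constant neurons $\sigma(1)$. The coefficients of the affine function are divided equally among the copies.

*Part c* We include the $\mathcal O(K)$ neurons in the definition of a staircase. Part b supplies the constant term.

*Part d* Fix $\boldsymbol\kappa$ and ignore the variables with $\kappa_i=0$. For the others, $2^{\kappa_i}\ge q$. Let $\xi\ne0$ be a frequency of $P$, and choose $i$ with $|\xi_i|$ maximal. Let $S$ be the least power of two with $S\ge\max\{|\xi_i|,q^2\}$.

For each $j\ne i$, we evaluate $y\mapsto e^{\mathrm i\xi_iyx_j}$ at $y=\xi_j/\xi_i$ by Lagrange interpolation in the $2q+1$ nearest points of $S^{-1}\mathbb Z$. The interpolation weights have modulus at most one, and the error is at most $(q!)^2/(2q+1)!\le4^{-q}$. Up to a negligible error, $e^{\mathrm i\xi\cdot x}$ is thus a combination, with coefficients of modulus at most one, of functions $e^{\mathrm i\xi_i\mathbf e\cdot x}$. The directions satisfy
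$$e_i=1,\qquad Se_j\in\mathbb Z,\qquad|e_j|\le|\xi_j/\xi_i|+(q+1)/S\le2 .$$

For each direction, we apply (5) with $t=20S\,\mathbf e\cdot x/n$ and $\zeta=n\xi_i/(20S)$. Only $\mathcal O(qS/n+q^2)=\mathcal O(S)$ terms are needed. We replace $\sigma'$ by a difference formula of order $A'$ with step $K^{-1/8}$. This gives $\mathcal O(S)$ neurons, depending only on $S$ and $\mathbf e$, with coefficients $\mathcal O(K^{1/4})$.

The smallest value of $S$ requires $\mathcal O(q^{2d})$ neurons. For larger values we have $S<2|\xi_i|\le C2^{\kappa_i}$, so that $|Se_j|\le C2^{\kappa_j}$. These values require
$$\sum_i\sum_{S\le C2^{\kappa_i}}\mathcal O\Big(S\prod_{j\ne i}2^{\kappa_j}\Big)=\mathcal O(K)$$
neurons. By Parseval's identity, the moduli of the Fourier coefficients of $P$ sum to $\mathcal O(K^{3/4})$. Summing over the frequencies and taking real parts finishes the proof. □

We fix this first layer and call sums of boundedly many functions from Lemma 2 *available*. A *unit* is a function
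$$v_1(x_1)\cdots v_d(x_d)\,\sigma^{(d)}(u(x)),$$
where $u$ is available and the $v_i$ are available and bounded. By (4), a unit is realised up to a negligible error by $\mathcal O(1)$ neurons of the second layer, with parameters $\mathcal O(Kn^3)$.

We say that a function *costs* $J$ units if it differs negligibly from a sum of at most $J$ units. Our budget is $\mathcal O(K)$ units.

Levels above $n$ are not available in the first layer. The next lemma produces them in the second. We write $x'=(x_2,\dots,x_d)$.

**Lemma 3** *Let $l>n$ and $H\in\mathbb N$ satisfy $H(2^l/K+q)=\mathcal O(Kn^2)$. Let*
$$v_2(x_2)\cdots v_d(x_d)=\sum_{a=1}^HW_a(x'),$$
*with bounded $W_a$ and bounded available $v_i$. Let $Z(x_2)$ be a staircase with values in $[1,H]$ such that, for each $a$ and at each point, $W_a$ or $Z-a$ is negligible.*

*For each $Q\in\mathbb Z$, choose a bounded number $b_Q$, an index $a_Q\in\{1,\dots,H\}$ and an integer $k_Q$ with $2^{-l}k_Q\in K^{-1}[Q,Q+1)$. Then*
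$$\sum_Qb_Q\,\phi(2^lx_1-k_Q)\,W_{a_Q}(x')$$
*costs $\mathcal O(1+qK2^{-l})$ units.*

*Proof* Only $-K\le Q<2K$ matters. Let $\nu=\lceil qK2^{-l}\rceil$. We show that each residue class of $Q$ modulo $2\nu+5$ costs one unit.

Within a class, the intervals $I_Q=K^{-1}[Q-\nu-2,Q+\nu+3)$ are disjoint and cover $[0,1]$. Put $\Gamma=(2\nu+5)2^l/K+q$, so that $\Gamma=\mathcal O(2^l/K+q)$. We define two staircases:

- $P$ has the value $k_Q+\Gamma a_Q$ on $I_Q$ and is continued constantly at both ends;
- $v_1$ has the value $b_Q$ on $K^{-1}[Q-\nu-1,Q+\nu+2)$ and is zero elsewhere.

The jumps of $P$ and $\Gamma Z$ are $\mathcal O(\Gamma H)$. Hence $u=2^lx_1-P(x_1)+\Gamma Z(x_2)$ is available. We consider the unit $v_1\cdots v_d\,\phi(u)=\sum_av_1W_a\phi(u)$.

Within distance $1/(2K)$ of the ends of $I_Q$, the factor $v_1$ is negligible. On the rest of $I_Q$, we may replace $u$ in the $a$-th term by
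$$2^lx_1-k_Q+\Gamma(a-a_Q).$$
For $a\ne a_Q$, this has modulus at least $q$, so the term is negligible. For $a=a_Q$, we obtain $v_1W_{a_Q}\phi(2^lx_1-k_Q)$. The last factor is negligible outside $K^{-1}[Q-\nu,Q+\nu+1]$, and on this interval $v_1-b_Q$ is negligible. □

### 3.3 Rounding the coefficients

For each block, we number the coordinates so that $l_1\ge l_2\ge\dots\ge l_d$. The $d!$ possible orders only affect constants. Let $\mu=|\mathbf l|-l_1$, and let $m\ge1$ be the least power of two with $m\ge\mu$. We define
$$\lambda_m=\Big\lfloor\log_2\Big(K^2n^{2-d}(m/n)^{1/(4r)}\Big)\Big\rfloor,\qquad j=|\mathbf l|-\lambda_m,\qquad m_0=(\log_2n)^2.$$
The levels $\lambda_m$ are chosen so that, summing over powers of two,
$$\sum_{m\le6n}m^{d-2}2^{\lambda_m}\le CK^2,\qquad\sum_{m\le6n}2^{-r\lambda_m}\sqrt m\le C\varepsilon_n\sum_{m\le6n}(m/n)^{1/4}\le C\varepsilon_n.\tag{6}$$

A block is *discarded* in each of the following cases:

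1. $|\mathbf l|>3n$ or $l_2>n$;
2. $\mu\le m_0$ and $|\mathbf l|>\lambda_1$;
3. $\mu>m_0$ and $j>d\log_2m$.

The other blocks satisfy $m\le6n$ and $2^{|\mathbf l|}\le CK^2n^2$. We call them *simple* if $\mu\le m_0$ or $|\mathbf l|<(1+1/d)n$, and *regular* otherwise. For given $m$ and $|\mathbf l|$ there are $\mathcal O(m^{d-1})$ blocks.

**Lemma 4** *The sum of the discarded blocks is $\mathcal O(\varepsilon_n)$. The sum of the simple blocks costs $\mathcal O(K)$ units.*

*Proof* By (3), the three kinds of discarded blocks contribute at most
$$CK^{-2r},\qquad Cm_0^{d-1}2^{-r\lambda_1}\le Cm_0^{d-1}n^{-1/4}\varepsilon_n,\qquad C\sum_{m\le6n}m^{d-1-rd}2^{-r\lambda_m}.$$
Each of these is $\mathcal O(\varepsilon_n)$.

In a simple block, we fix $k_2,\dots,k_d$ modulo their periods. This splits the block into $2^\mu$ products of univariate functions. If $l_1\le n$, each product is a unit with a suitable constant $u$. If $l_1>n$, each product takes $2^{l_1}/K$ applications of Lemma 3 with $H=1$. The block thus costs $\mathcal O(2^{|\mathbf l|}/K+q2^\mu)$ units.

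For the blocks with $\mu\le m_0$, these costs sum to $\mathcal O\big(m_0^{d-1}(Kn^{-1/(4r)}+n^22^{m_0})\big)=\mathcal O(K)$. The other simple blocks have $\mu\le(1-1/d)|\mathbf l|\le(1-d^{-2})n$. Their costs sum to $\mathcal O\big(n^d(K^{1/d}+nK^{1-1/d^2})\big)=\mathcal O(K)$. □

We call a regular block *short* if $l_1\le n$ and *long* otherwise. Put $\tau=\lceil m/(1000d^2)\rceil$. Since $m>m_0$, the number $2^\tau$ exceeds any fixed power of $n$ for large $n$. Moreover, $l_2\ge m/(2d)\ge40\tau$.

The *windows* of the block are the dyadic boxes of level $\boldsymbol\omega$, where
$$\omega_i=\max\{0,\ \tau(\lfloor l_i/\tau\rfloor-1)\}.$$
For long blocks, we replace $\omega_1$ by $\max\{\omega_1,n\}$. The coefficients in a window form a $D_1\times\dots\times D_d$ array, with
$$D_i=2^{l_i-\omega_i}\le2^{2\tau},\qquad D_2\ge2^\tau,\qquad D=\prod_iD_i.$$

We now spread the size of this array evenly over all coordinates except the second and, for long blocks, the first. We call these the *spread* coordinates. Let $\Pi=D_2$ for short blocks and $\Pi=D_1D_2$ for long blocks.

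By Kashin (1977), for each $p$ there is a $2p\times p$ matrix $U_p$ with orthonormal columns such that
$$\|U_py\|_1\ge c\sqrt p\,\|y\|_2\quad\text{for all }y\in\mathbb R^p,$$
with an absolute constant $c$. Let $U$ act as $U_{D_i}$ in each spread coordinate and as the identity in the others. It is an isometry that maps an array $y$ to at most $2^dD/\Pi$ *slices* $(Uy)_s\in\mathbb R^\Pi$. Applying Minkowski's and Kashin's inequalities in one coordinate at a time gives
$$\sum_s\|(Uy)_s\|_2\ge c\sqrt{D/\Pi}\,\|y\|_2.$$
By the Hahn–Banach theorem, every array $y$ can therefore be written as
$$y=U^{\mathsf T}a=\sum_sg_s\otimes a_s,\qquad\max_s\|a_s\|_2\le C\sqrt{\Pi/D}\,\|y\|_2 .\tag{7}$$
Here $g_s$ is a tensor product of rows of the matrices $U_{D_i}$. These rows have entries in $[-1,1]$ and do not depend on the window.

Given a set of *patterns* $\mathcal A\subset\mathbb R^{D_2}$, we define *words* as follows. For a short block, a word is a pattern. For a long block, it is a $D_1\times D_2$ array with a pattern in one row and zeros elsewhere.

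**Lemma 5** *For each regular block there are a set $\mathcal A\subset[-1,1]^{D_2}$ of at most $2^{4\tau}$ patterns and a block $\tilde f_{\mathbf l}$ with periodic coefficients, such that:*

*(a) in each window, the coefficient array of $\tilde f_{\mathbf l}$ is $\sum_sg_s\otimes\tilde a_s$, where each $\tilde a_s$ is a sum of at most $T$ words and*
$$T\le C(1+|j|)\min\{1,2^{-3j/2}\}\,\Pi/m;$$

*(b) $\big\|\sum_{\mathbf l\text{ regular}}(f_{\mathbf l}-\tilde f_{\mathbf l})\big\|_\infty\le C\varepsilon_n$.*

*Proof* *Step 1: rounding.* We group the regular blocks into families with the same coordinate order, type, $m$, $j$ and $\boldsymbol\omega$. For given $(m,j)$, each $l_i$ ranges over an interval of length at most $m$. Hence there are $\mathcal O(1)$ families for each pair $(m,j)$.

Fix a family and one of its windows $\Omega$. Windows that differ by an integer translation are treated identically. Let $\rho_{\mathbf l}$ be the root mean square of the coefficients of $f_{\mathbf l}$ in $\Omega$. Lemma 1 gives
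$$\sum_{\mathbf l}\rho_{\mathbf l}^2\le C4^{-r(\lambda_m+j)},$$
where the sum runs over the family.

Put $\alpha=2^{|j|/2-rj}$, so that $\alpha\ge m^{-rd}$. Let $\delta_{\mathbf l}$ be the least integer power of two that is at least $(\rho_{\mathbf l}+m^{-d}2^{-r|\mathbf l|})/\alpha$. Then
$$\Big(\sum_{\mathbf l}\delta_{\mathbf l}^2\Big)^{1/2}\le\Sigma:=C2^{-r\lambda_m-|j|/2}.\tag{8}$$

We represent the array of each block by (7), which gives $\|a_s\|_1\le C\alpha\Pi\delta_{\mathbf l}$. We round all entries of all $a_s/\delta_{\mathbf l}$ independently and without bias to an adjacent integer. Call the result $z_s$, and set $\tilde a_s=\delta_{\mathbf l}z_s$.

If $y$ is rounded to $z$ in this way, then $\mathbb Ee^{|z|}\le e^{2|y|}$. Thus
$$\|z_s\|_1\le C\alpha\Pi\tag{9}$$
fails with probability at most $e^{-\alpha\Pi}\le\exp(-m^{-rd}2^\tau)$. There are at most $2^{Cm}$ pairs $(\mathbf l,s)$, so (9) holds for all of them with probability above $\frac12$.

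*Step 2: the error.* Use coordinates $y\in\mathbb R^d$ in which $\Omega=[0,1)^d$. Let $e_\Omega(y)$ be the change of $\sum_{\mathbf l}f_{\mathbf l}$ caused by rounding in this one window.

For each block, the vector of the functions $\prod_i\phi(D_iy_i-k_i)$, $0\le k_i<D_i$, has Euclidean norm at most $Ce^{-2h|y|_1}$. The isometry $U$ preserves this norm. By (8) and Hoeffding's inequality, the function $\tilde e(y)=e^{h|y|_1}e_\Omega(y)$ satisfies
$$\mathbb E|\tilde e(y)|^m\le\big(C\Sigma\sqrt m\,e^{-h|y|_1}\big)^m.$$
By Markov's inequality, we can fix an outcome for which (9) holds and $\|\tilde e\|_{L^m(\mathbb R^d)}\le C\Sigma\sqrt m$.

The function $\tilde e$ has Lipschitz constant at most $2^{Cm}\Sigma$. If $\|\tilde e\|_\infty\ge\Sigma$, it therefore exceeds half its maximum in modulus on a set of measure at least $2^{-Cm}$. In this case $\|\tilde e\|_\infty\le C\|\tilde e\|_{L^m}$. In either case,
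$$|e_\Omega(y)|\le C\Sigma\sqrt m\,e^{-h|y|_1}.$$
Summing over the windows bounds the error of the family by $C\Sigma\sqrt m$. Summing over $j$ and $m$ and using (6) proves (b).

*Step 3: the words.* Let $\alpha_-=\min\{1,\alpha\}$ and, with a small constant $c_0$,
$$M=\Big\lfloor\frac{c_0\tau}{1+\max\{j,0\}}\Big\rfloor,\qquad\Lambda=\lceil M/\alpha_-\rceil.$$
For large $n$ we have $1\le M\le\Lambda\le D_2$. Cut the $D_2$ positions into $\lceil D_2/\Lambda\rceil$ runs of length at most $\Lambda$. A *piece* is an integer vector supported in one run with $\ell^1$ norm at most $M$. For small $c_0$, each run carries at most
$$\binom{2\Lambda+M}{M}\le(C/\alpha_-)^M\le2^\tau$$
pieces. Every integer slice $z$ is a sum of at most $2\Pi/\Lambda+\|z\|_1/M$ pieces, each placed in a single row.

For $j\ge0$, (9) therefore gives $\mathcal O(\alpha\Pi/M)$ pieces. Here $\alpha\le2^{-3j/2}$, because $r\ge2$.

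For $j<0$, we split off binary digits and write $z_s=\sum_{b=0}^{b_0}2^bz^{(b)}$ with $b_0=\lceil\log_2\alpha\rceil$. The entries of $z^{(b)}$ lie in $\{0,\pm1\}$ for $b<b_0$, and $\|z^{(b_0)}\|_1\le C\Pi$ by (9). This gives $\mathcal O((1+|j|)\Pi/M)$ pieces.

The patterns are the pieces multiplied by the factors $2^b\delta_{\mathbf l}$ that occur in some window. These factors are $\mathcal O(n)$ different powers of two, each at most $C(2^{-r\lambda_m}+2^{-r|\mathbf l|})$. So the patterns lie in $[-1,1]^{D_2}$, and there are at most $CnD_22^\tau\le2^{4\tau}$ of them. This proves (a). □

### 3.4 Optimal approximation result

A unit has only one factor $v_2$, so it cannot choose its patterns separately in different parts of the domain. It can, however, offer many patterns side by side and let each part select one. The next lemma shows that this loses only a constant factor.

**Lemma 6** *Consider at most $K$ cells, each with sites $1,\dots,H$, where $H\ge\max\{|\mathcal A|^2,n\}$. Each site of each cell holds a list of at most $T\in\mathbb N$ words with patterns in $\mathcal A$.*

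*In one round, an offer $(\pi_1,\dots,\pi_H)\in\mathcal A^H$ is made to all cells. Each cell may then choose one site $a$ and remove from it one word with pattern $\pi_a$. All lists can be emptied in $17HT$ rounds.*

*Proof* We first make $16HT$ independent uniformly random offers, and each cell removes a word whenever it can. Call a round good for a cell if the cell removes a word or has fewer than $|\mathcal A|$ nonempty lists. Given the past, a round is good with probability at least $1-(1-1/|\mathcal A|)^{|\mathcal A|}>\frac12$.

By the Azuma–Hoeffding inequality, a cell has at most $HT$ good rounds with probability at most $e^{-6HT}<1/K$. Hence some sequence of offers leaves every cell with fewer than $|\mathcal A|$ nonempty lists, and so with at most $|\mathcal A|T$ words.

Now we make each constant offer $(\pi,\dots,\pi)$ exactly $|\mathcal A|T$ times. This empties the lists in $|\mathcal A|^2T\le HT$ further rounds. □

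**Lemma 7** *For a regular block, $\tilde f_{\mathbf l}$ costs*
$$\mathcal O\Big((1+|j|)\min\{1,2^{-3j/2}\}\,\frac{2^{|\mathbf l|}}{Km}\,\zeta_{\mathbf l}\Big)$$
*units, where $\zeta_{\mathbf l}=1$ for short blocks and $\zeta_{\mathbf l}=1+qK2^{-l_1}$ for long blocks.*

*Proof* *Step 1: cells and rounds.* For a long block, put $\boldsymbol\kappa=(n,0,\dots,0)$. For a short block, choose $\boldsymbol\kappa\in\mathcal K$ with $\kappa_i\le\max\{0,l_i-40\tau\}$ for all $i$. This is possible because $40d\tau\le n/(2d)$, and hence
$$\sum_i\Big(\frac{l_i-40\tau}{t_n}-1\Big)\ge\frac{n+n/(2d)}{t_n}-d\ge2d^2.$$
The *cells* are the dyadic boxes of level $\boldsymbol\kappa$, taken modulo integer translations. Each cell is a union of windows, with at least $2^{38\tau}$ windows in the second direction.

Let $H=2^{8\tau}$. In one cell, cut each row of windows in the second direction into stretches of $4H$ windows. Split each stretch into four *groups* by taking every fourth window. The $H$ windows of a group are its sites. We translate this arrangement to all cells.

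Fix a group and a slice index $s$. The words of $\tilde a_s$ form the lists of Lemma 6, which can be emptied in $\mathcal O(HT)$ rounds. There are $\mathcal O(2^{|\mathbf l|}/(KDH))$ groups and $\mathcal O(D/\Pi)$ slice indices, hence $\mathcal O(2^{|\mathbf l|}T/(K\Pi))$ rounds in total. By Lemma 5(a), it remains to show that the words removed in one round cost $\mathcal O(\zeta_{\mathbf l})$ units.

*Step 2: the offer.* Let $v_2=\sum_kb_k\phi(2^{l_2}x_2-k)$ have the coefficients $\pi_a$ on the $x_2$-interval of site $a$, for every $a$ and in every cell. Its other coefficients are zero. For each spread coordinate $i$, define $v_i$ in the same way, placing the $i$-th factor of $g_s$ on the $x_i$-interval of the group. These functions are bounded, and they are available by Lemma 2(a).

Let $Z(x_2)$ be a staircase with values in $[1,H]$ that has the value $a$ on each $x_2$-interval of site $a$ and on its two neighbouring window intervals. This is consistent, as the sites are separated by at least three windows.

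The function represented by a word is negligible outside its *enlarged window*, which extends the window by $q2^{-l_i}$ on both sides in each direction $i$, modulo integer translations. Since $D_2\ge4q$, the difference $Z-a$ is negligible on the enlarged windows of site $a$.

*Step 3: long blocks.* The cells are the slabs $x_1\in K^{-1}[Q,Q+1)$. The product $v_2\cdots v_d$ is the sum of the contributions $W_a$ of the sites. As $H\le2^{l_2}\le K$, we have
$$H(2^{l_1}/K+q)\le2^{|\mathbf l|}/K+qK=\mathcal O(Kn^2).$$
We apply Lemma 3. If cell $Q$ removes a word, then $a_Q$ is its site, $k_Q$ is its row and $b_Q=1$. Otherwise $b_Q=0$.

*Step 4: short blocks.* Here $m\ge\mu\ge n/d$, so $2^\tau\ge K^c$. We have $v_1\cdots v_d=\sum_{Q,a}W_{Q,a}$, where $W_{Q,a}$ is the periodic function represented by the word offered at site $a$ of cell $Q$. Let $a_Q$ be the site chosen by $Q$, with $a_Q=0$ if it chooses none. Let $y_Q$ be the lower corner of the first site of $Q$. Define
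$$P(x)=\sum_Qa_Q\prod_{i=1}^d\left(\frac{\sin\big(\pi2^{\kappa_i}(x_i-y_{Q,i})\big)}{2^{\kappa_i}\sin\big(\pi(x_i-y_{Q,i})\big)}\right)^2 .$$

These Fejér kernels form an interpolating partition of unity. Thus $P(y_Q)=a_Q$ and $0\le P\le H$. The degree of $P$ in $x_i$ is below $2^{\kappa_i}$. In particular, $P$ does not depend on $x_i$ if $\kappa_i=0$.

If $\kappa_i>0$, Bernstein's inequality gives $|\partial_iP|\le CH2^{\kappa_i}\le C2^{l_i-32\tau}$. The enlarged windows of the group in $Q$ lie within $C2^{10\tau-l_i}$ of $y_Q$ in direction $i$. On all of them,
$$|P-a_Q|\le C2^{-22\tau}.$$

Since $2^\tau H\le K^{1/4}$, the function $u=2^\tau(P-Z)$ is available by Lemma 2(c, d). On the enlarged window of $(Q,a)$, we have
$$|u|\le C2^{-21\tau}\ \text{ if }a=a_Q,\qquad|u|\ge2^{\tau-1}\ \text{ if }a\ne a_Q.$$

The functions $\sigma^{(d)},\sigma^{(d+1)},\dots$ are linearly independent, as their Fourier transforms show. Hence a fixed finite combination $\gamma$ of translates of $\sigma^{(d)}$ satisfies $\gamma(t)=1+\mathcal O(|t|^{A'})$ near zero. It also decays exponentially.

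Because $2^\tau\ge K^c$, the function $v_1\cdots v_d\,\gamma(u)$ differs negligibly from $\sum_{Q:\,a_Q\ne0}W_{Q,a_Q}$. It is a sum of $\mathcal O(1)$ units. □

We can now combine the estimates.

**Theorem 1** *Let $d\ge2$ and $r\ge2$. For every $f\in\mathcal F$ and $0<\varepsilon<\frac12$, there is a tanh network $\theta\in\Theta(2,w)$ with*
$$w=\mathcal O\Big(\varepsilon^{-\frac1{2r}}\,|\log\varepsilon|^{\frac{d-2}2+\frac1{4r}}\Big),\qquad|\theta|_\infty=\mathcal O\big(w(\log w)^3\big),$$
*such that*
$$\sup_{x\in[0,1]^d}|f(x)-N(x\mid\theta)|\le\varepsilon.$$

*Proof* We first show that $\sum\zeta_{\mathbf l}=\mathcal O(m^{d-1})$, where the sum runs over the regular blocks with given $(m,j)$. If $m<n/(2d)$, then $l_1\ge n+n/(2d)$, so $\zeta_{\mathbf l}\le2$. Otherwise $q=\mathcal O(m)$. In that case, each value of $l_1$ occurs in $\mathcal O(m^{d-2})$ blocks, and $\sum_{l_1>n}qK2^{-l_1}=q$.

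By Lemma 7 and (6), the rounded regular blocks cost at most
$$C\sum_{m\le6n}\frac{m^{d-2}2^{\lambda_m}}K\sum_{j\in\mathbb Z}(1+|j|)\min\{2^j,2^{-j/2}\}=\mathcal O(K)$$
units. By Lemma 4, so do the simple blocks.

Lemma 2 and (4) realise all these units in a network with two hidden layers, width $\mathcal O(K)$ and parameters $\mathcal O(Kn^3)$. We choose $C_0$ and $A'$ so that the negligible errors total $\mathcal O(K^{-2r})$. By Lemmas 4 and 5(b), the network approximates $\sum f_{\mathbf l}$ with error
$$\mathcal O(\varepsilon_n)=\mathcal O\big(K^{-2r}n^{r(d-2)+1/2}\big).$$
By Lemma 1, halving the input weights gives the same approximation of $f$. Taking the smallest sufficiently large $n$ for which the error is at most $\varepsilon$ finishes the proof. □

For $r=2$, the network has $\mathcal O(\varepsilon^{-1/2}|\log\varepsilon|^{d-7/4})$ parameters in total, zeros included. This is of smaller order than the number of sparse grid points used by Glau and Wunderlich.

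## 4 Optimality of width, depth and weights

### 4.1 An entropy estimate

Let $e_k(\mathcal G)$ be the infimum of the radii for which $2^k$ balls of $C([0,1]^d)$ cover $\mathcal G$. Let $\mathcal H$ be defined like $\mathcal F$, with $L^2$ in place of $L^\infty$. Belinsky (1998) proved, for $r>\frac12$, that
$$e_k(\mathcal H)\le Ck^{-r}(\log k)^{r(d-1)+1/2}.\tag{10}$$
His result is for periodic functions and transfers to the cube by the extension used in Lemma 1.

We need the reverse inequality for $\mathcal F_0$. For $d=2$, the lower bound is due to Temlyakov (1995, 1998), following Talagrand (1994). For $d\ge3$, it is tied to the small ball problem and is recorded as open by Dũng et al. (2018). Having no published proof to cite, we prove it in full. It serves here as a tool, and we claim no priority for it.

Fix $\eta\in C_c^\infty(0,1)$ that is odd about $\frac12$, with $0\le\eta\le1$ on $[0,\frac12]$ and $\eta=1$ on $[\frac18,\frac38]$. For an $8$-adic interval or box $R$, let $\eta_R$ be the corresponding rescaled function or tensor product, with maximum one. Define
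$$G=\sum_{|R|=8^{-n}}\xi_R\,\eta_R,$$
where $R$ runs over the $8$-adic boxes in $[0,1]^d$ and the $\xi_R$ are independent standard Gaussian variables.

**Lemma 8** *For every continuous function $\Phi$,*
$$\mathbb P\big(\|G-\Phi\|_\infty\le cn^{d/2}\big)\le\exp(-c\,8^nn^{d-1}).$$

*Proof* Write $G=\sum_I\eta_I(x_1)g_I(x')$, where $I$ runs over the $8$-adic intervals with $|I|\ge8^{-n}$. Put
$$M_I(x')=\max_{x_1\in\bar I}\sum_{J\subseteq I}\eta_J(x_1)g_J(x'),$$
and $M_I=0$ for shorter intervals. Let $M_I^+$ and $M_I^-$ be the averages of $M_J$ over the four left and the four right children $J$ of $I$.

On two of the left children $\eta_I=1$, and on the other two $\eta_Ig_I\ge g_I-|g_I|$. The right children behave in the same way with $-g_I$. Evaluating at the maximisers for the children and averaging gives $M_I\ge M_I^\pm\pm g_I-\frac12|g_I|$. With $b_I=\frac12(M_I^+-M_I^-)$, this means
$$M_I\ge\frac18\sum_{J\text{ child of }I}M_J+|g_I+b_I|-\tfrac12|g_I|.$$
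We multiply by $|I|$, sum over $I$ and integrate in $x'$. The sum telescopes, and we obtain
$$\|G\|_\infty\ge\sum_IX_I,\qquad X_I=|I|\int\Big(|g_I+b_I|-\tfrac12|g_I|\Big)dx'.$$

We reveal the Gaussian variables interval by interval, shorter intervals first. Then $b_I$ is determined by the past, while $g_I$ is symmetric and independent of it. Since $|g+b|+|g-b|\ge2|g|$, the conditional mean of $X_I$ is at least $\frac12|I|\,\mathbb E\|g_I\|_{L^1}$.

For $|I|=8^{-l}$, the boxes occurring in $g_I$ have $\nu_l=\binom{n-l+d-2}{d-2}$ different shapes. The variance of $g_I(x')$ is at most $\nu_l$, and its integral is at least $c\nu_l$. Thus $\mathbb E\|g_I\|_{L^1}\ge c\sqrt{\nu_l}$, and the conditional means sum to at least
$$c\sum_{l=0}^n\sqrt{\nu_l}\ge cn^{d/2}.$$

As $\eta$ is smooth with mean zero, $|\langle\eta_I,\eta_J\rangle|\le C|J|^2/|I|$ for $J\subseteq I$. Schur's test with weights $|I|^{1/2}$ and tensorisation give
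$$\Big\|\sum_{R'}a_{R'}\eta_{R'}\Big\|_{L^2}^2\le C\sum_{R'}a_{R'}^2|R'|$$
for boxes $R'\subset[0,1]^{d-1}$. The boxes in $g_I$ have volume $8^{-n}/|I|$. Given the past, $X_I$ is therefore a Lipschitz function of its new Gaussian variables, with squared Lipschitz constant at most $C|I|8^{-n}$. These bounds sum to at most $Cn8^{-n}$.

For an $L$-Lipschitz function $X$ of a standard Gaussian vector, Gaussian concentration gives $\mathbb Ee^{-t(X-\mathbb EX)}\le e^{t^2L^2/2}$. Applying this conditionally to each $X_I$ in turn yields
$$\mathbb P\big(\|G\|_\infty\le cn^{d/2}\big)\le\exp\Big(-\frac{c\,n^d}{n8^{-n}}\Big).$$
Finally, the difference of two independent copies of $G$ is distributed as $\sqrt2\,G$. Hence $\mathbb P(\|G-\Phi\|_\infty\le t)^2\le\mathbb P(\|G\|_\infty\le\sqrt2\,t)$, which proves the statement. □

**Lemma 9** *For large $k$, $e_k(\mathcal F_0)\ge ck^{-r}(\log k)^{r(d-1)+1/2}$.*

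*Proof* Choose $n$ minimal such that the probability bound in Lemma 8 is below $2^{-2k-1}$. Then $8^nn^{d-1}$ is of order $k$, and $\epsilon=8^{-rn}\sqrt n$ is of order $k^{-r}(\log k)^{r(d-1)+1/2}$.

Let $F=8^{-rn}n^{-(d-1)/2}G$. By Lemma 8, there is $c_1>0$ such that any $2^{2k}$ balls of radius $c_1\epsilon$ contain $F$ with probability less than $\frac12$.

The Gaussian function $g=D_{(r,\dots,r)}F$ has bounded pointwise variance. Write $g=g_1+g_2$, where $g_1$ is $g$ clipped to $[-V,V]$. Since $|g_2|\le g^2/V$, we have $\|g_2\|_{L^2}\le C/V$ with probability at least $\frac12$.

Let $\mathcal I$ act in each variable by integrating $r$ times from zero and then subtracting the linear interpolant at the endpoints. Then
$$F=\mathcal Ig=\mathcal Ig_1+\mathcal Ig_2\in CV\mathcal F_0+CV^{-1}\mathcal H$$
with probability at least $\frac12$. Covering each summand by $2^k$ balls and using (10) gives
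$$c_1\epsilon\le CV\,e_k(\mathcal F_0)+CV^{-1}\epsilon.$$
A sufficiently large constant $V$ yields the claim. □

### 4.2 Lower bounds for networks

We consider the worst-case error
$$E(L,w,B)=\sup_{f\in\mathcal F_0}\ \inf_{\theta\in\Theta(L,w),\ |\theta|_\infty\le B}\|f-N(\cdot\mid\theta)\|_\infty .$$

**Theorem 2** *Fix $L\in\mathbb N$ and $b>0$. There is $c>0$, depending on $d,r,L,b$, such that for large $w$:*

*(a) $E(L,w,w^b)\ge cw^{-2r}(\log w)^{r(d-2)+1/2}$;*

*(b) $E(1,w,w^b)\ge cw^{-r}$;*

*(c) $E(2,w,B)\ge c\,(wB\log(wB))^{-r}$ for all $B\ge1$.*

*Proof* *Parts a and b* The network has $\mathcal O(w^2)$ parameters, and $\mathcal O(w)$ if $L=1$. On $\{|\theta|_\infty\le w^b\}$, the map $\theta\mapsto N(\cdot\mid\theta)$ has Lipschitz constant at most $w^C$ in the uniform norms. Rounding the parameters covers all realisations by $2^k$ balls of radius $w^{-3r}$. Here $k=\lceil Cw^2\log w\rceil$, or $k=\lceil Cw\log w\rceil$ if $L=1$. Thus
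$$e_k(\mathcal F_0)\le E(L,w,w^b)+w^{-3r},$$
and Lemma 9 gives both statements.

*Part c* For real $u$ and complex $|z|\le\frac12$, the addition formula gives
$$|\sigma(u+z)-\sigma(u)|=\sigma'(u)\left|\frac{\sigma(z)}{1+\sigma(u)\sigma(z)}\right|\le3|z|\sigma'(u).$$
Restrict the network to the line $(t,\frac12,\dots,\frac12)$. Its first-layer neurons $h_1,\dots,h_w$ are monotone with values in $(-1,1)$. Hence some $t_0\in[\frac38,\frac58]$ satisfies $\sum_i|h_i'(t_0)|\le8w$.

Let $\varrho=1/(48wB)$. On the complex disc $|t-t_0|\le\varrho$, the arguments of the first layer move by at most $B\varrho\le\frac12$. Those of the second layer move by at most $3B\varrho\cdot8w=\frac12$. The network is therefore holomorphic on this disc and bounded by $4wB$. Its Taylor polynomial of degree $p$ approximates it within $4wB2^{-p}$ for $|t-t_0|\le\varrho/2$.

Let $\omega=\pi(p+3)/\varrho$, and let $\chi\in C_c^\infty(0,1)$ equal one on $[\frac14,\frac34]$. For a small constant $c_2$, the function
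$$f(x)=c_2\,\omega^{-r}\cos(\omega x_1)\prod_i\chi(x_i)$$
belongs to $\mathcal F_0$. On the interval $|t-t_0|\le\varrho/2$, it has at least $p+2$ alternating extrema. Its distance from the polynomials of degree $p$ is thus at least $c_2\omega^{-r}$, and
$$E(2,w,B)\ge c_2\omega^{-r}-4wB2^{-p}.$$
Choosing $p=\lceil C\log(wB)\rceil$ with large $C$ finishes the proof. □

Theorems 1 and 2(a) together give, for every fixed $b>1$,
$$E(2,w,w^b)\asymp w^{-2r}(\log w)^{r(d-2)+1/2}.$$
By part (a), no other fixed depth gives a better order. By part (b), one hidden layer does not reach it. By part (c), two hidden layers reach it only with weights of size at least $w/(\log w)^C$.

## 5 Conclusion

We have determined the exact order of the width needed by fixed-depth tanh networks with polynomially bounded weights for functions with bounded mixed derivatives. In the setting of Glau and Wunderlich it is $\varepsilon^{-1/4}|\log\varepsilon|^{(4d-7)/8}$, and two hidden layers attain it in every dimension $d\ge2$.

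The results are asymptotic, with constants that depend on the dimension. The lower bound for the width does not cover superpolynomial weights, and the optimal logarithm in the weight bound is not determined. For the deep parametric PDE method, our results concern the best approximation of function values. They do not bound the PDE residual or the error of training.
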